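# One Trace Inequality Suffices: A Short Proof of Polynomial-Time Learning with Exact Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani et al. (2025a) showed that an exactly invariant regression function can be learned in polynomial time, at the usual Sobolev rate, even when the symmetry group is infinite. Their algorithm imposes invariance under randomly drawn group elements, and the main difficulty is to show that these constraints force invariance under the whole group. The existing analysis removes non-invariant directions one at a time, and in feature dimension $r$ its current form uses $\mathcal{O}(r^2+r\log\frac1\delta)$ draws. We give a shorter proof of the full theorem, for the same algorithm. Evaluating one trace shows that each draw removes, in expectation, at least half of the unwanted dimensions. The argument uses no concentration inequality and no decomposition of the representation. It also shows that $\lceil\log_2(r/\delta)\rceil$ draws suffice, which is sharp up to one draw.

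**Keywords:** exact invariance, random group elements, fixed subspaces, spectral averaging

## 1. Introduction

A model that is meant to respect a symmetry must satisfy one constraint for every element of a group. When the group is huge or infinite, an efficient learner can examine only a few of them. For finite groups, the *spectral-averaging* algorithm of Soleymani et al. (2025b) uses the constraints of a generating set. For general groups, Soleymani et al. (2025a) use random elements, and obtain a running time that does not involve $|G|$.

Why do a few random constraints imply all the others? The original proof introduces a Gaussian discrepancy statistic, evaluates it through the projection onto invariant vectors, and bounds it below by $2/r$. A tail bound then controls the wait for each of up to $r$ drops in dimension. The extended version (Soleymani et al., 2026) improves the count, and its proof outline again proceeds one dimension at a time. A different route passes through operator-norm concentration for random group averages (Tahmasebi et al., 2026), which rests on Fourier analysis and large deviations.

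We instead compute a first moment of the dimension itself. On any subspace orthogonal to the invariant vectors, a random group element has mean trace zero. Each direction that it fixes contributes $1$ to this trace, and every other direction contributes at least $-1$. Hence *on average it fixes at most half of the subspace*. Iterating this observation proves exact invariance, and the rest of the theorem is the usual calculation for orthogonal series estimators.

### 1.1. Problem statement

The setting is that of Soleymani et al. (2025a). A group $G$ acts smoothly by isometries on a smooth compact $d$-dimensional Riemannian manifold $\mathcal{M}$ without boundary. The learner sees $n$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform on $\mathcal{M}$ and $y_i=f^\star(x_i)+\epsilon_i$. The noise $\epsilon_i$ is independent of $x_i$, with mean zero and variance $\sigma^2$. The target $f^\star$ is continuous, satisfies $f^\star(gx)=f^\star(x)$ for all $g$ and $x$, and lies in $H^s(\mathcal{M})$ with $s>d/2$. An estimator has risk
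$$\mathcal{R}(\widehat f)=\mathbb{E}\,\|\widehat f-f^\star\|_{L^2(\mathcal{M})}^2,$$
where the expectation is over the data.

The computational model is also unchanged; its oracles are spelled out in Soleymani et al. (2025b, 2026). Real arithmetic is exact, and each of the following counts as one operation:

- evaluating a Laplace–Beltrami eigenfunction;
- reading an entry of the matrix by which a group element acts on an eigenspace;
- drawing a Gaussian number or a uniform element of $G$.

Of uniformity we use only that $hg$ has the same law as $g$ for every fixed $h\in G$. For a compact group, this law is the Haar measure. Our question is the following.

> Can exact invariance, risk $\mathcal{O}(n^{-s/(s+d/2)})$, and polynomial running time be established for general groups from linear algebra and elementary moment computations alone?

## 2. Main Result

For an orthogonal representation $\rho:G\to O(r)$, an element $g\in G$, and a subset $S\subseteq G$, write
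$$V_g:=\ker(I_r-\rho(g)),\qquad V_S:=\bigcap_{g\in S}V_g .$$
Thus $V_G$ is the space of invariant vectors. Algorithm 1 looks for a small set $S$ with $V_S=V_G$. Both algorithms in this section are due to Soleymani et al. (2025a) and are restated in our notation.

---

**Algorithm 1** Randomized Subset Selection

**Input:** a representation $\rho:G\to O(r)$ and a number of rounds $T$.

1. Start with $S=\{\mathrm{id}_G\}$, and let $\mathcal{B}_S$ be the standard basis of $\mathbb{R}^r$.
2. For $t=1,\dots,T$:
   - Draw a uniform $g_t\in G$, and draw $z=\sum_{v\in\mathcal{B}_S}N_vv$ with independent $N_v\sim\mathcal{N}(0,1/|\mathcal{B}_S|)$.
   - If $\rho(g_t)z\neq z$, add $g_t$ to $S$ and replace $\mathcal{B}_S$ by an orthonormal basis of $\operatorname{span}(\mathcal{B}_S)\cap V_{g_t}$.

**Output:** $S$, with its basis $\mathcal{B}_S$.

---

**Proposition 1** *For every orthogonal representation $\rho:G\to O(r)$ and every $T\ge0$, the output of Algorithm 1 satisfies*
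$$\mathbb{P}(V_S\neq V_G)\le r\,2^{-T}.$$
*In particular, $V_S=V_G$ with probability at least $1-\delta$ whenever $T\ge\log_2(r/\delta)$.*

The learner applies Algorithm 1 to the low-frequency eigenfunctions of $\mathcal{M}$. Let $\phi_{\lambda,\ell}$, $\ell\in[m_\lambda]$, be an orthonormal basis of the Laplace–Beltrami eigenspace with eigenvalue $\lambda$, and put $D_\lambda:=\sum_{\lambda'\le\lambda}m_{\lambda'}$. Set
$$\alpha:=2s/d>1,\qquad D:=n^{1/(1+\alpha)}.$$
Collect the eigenfunctions with $D_\lambda\le D$ into a vector $\phi(x)\in\mathbb{R}^r$, so that $r\le D\le\sqrt n$. The identity $\phi(gx)=\rho(g)\phi(x)$ defines an orthogonal representation with one diagonal block per eigenspace (Appendix B).

---

**Algorithm 2** Spectral Averaging (`Spec-Avg`) with Randomized Subset Selection

**Input:** the pairs $(x_i,y_i)$, the exponent $\alpha$, and a number of rounds $T$.

1. Compute $\widetilde\theta=\frac1n\sum_{i=1}^ny_i\phi(x_i)$.
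2. Obtain $S$ by running Algorithm 1 on $\rho$.
3. In each retained eigenspace, replace the block of $\widetilde\theta$ by the nearest vector fixed by every $g\in S$. Call the result $\widehat\theta$.

**Output:** $\widehat f(x)=\langle\widehat\theta,\phi(x)\rangle$.

---

**Theorem 2** *In the setting of Section 1.1, with $G$ finite or infinite, let $\delta\in(0,1)$ and run Algorithm 2 with any positive integer $T\ge\log_2(r/\delta)$.*

1. *With probability at least $1-\delta$, the estimator $\widehat f$ is exactly $G$-invariant.*
2. *For every outcome of $S$,*
$$\mathcal{R}(\widehat f)\le\big(\sigma^2+\|f^\star\|_{L^\infty}^2+\|f^\star\|_{H^s}^2\big)\,n^{-s/(s+d/2)}.$$
3. *The algorithm uses $\mathcal{O}(n^{3/2}T)$ operations. For $T=\lceil\log_2(n/\delta)\rceil$, its running time is therefore $\mathrm{poly}(n,d,\log(1/\delta))$, independently of $G$.*

This contains Theorem 2 of Soleymani et al. (2025a). Their larger budget $T=\Theta(r^2\log\frac1\delta)$ is covered as well, because $r^2\log_2(1/\delta)\ge\log_2(r/\delta)$ for $\delta\le1/2$. Complete proofs are in Appendix B.

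## 3. Conclusion

Polynomial-time learning with exact invariances follows from one fact about traces: in expectation, a uniform group element fixes at most half of any subspace orthogonal to the invariant vectors. This replaces the discrepancy and waiting-time analysis, and shows that the unmodified algorithm needs only logarithmically many group elements. The argument relies on random sampling, so it does not address the question of Soleymani et al. (2025a) about deterministic algorithms for infinite groups.

## Appendix A. Related Work

The closest works are Soleymani et al. (2025a), which introduced the theorem and the randomized algorithm with $T=\mathcal{O}(r^2\log\frac1\delta)$, and Soleymani et al. (2026), which obtains $T=\mathcal{O}(r^2+r\log\frac1\delta)$. The mean $\mathbb{E}\rho(g)$ already appears in the former, whose discrepancy statistic can be written as a normalized trace. There it serves to show that a draw has some chance of making progress. We compare a trace directly with the number of dimensions that survive the draw, which makes the waiting-time analysis unnecessary. Our risk calculation is the classical one for projection estimators (Tsybakov, 2009), as used by Soleymani et al. (2025b), and we claim no novelty for it.

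That logarithmically many random elements can stand in for a group is an old theme. Erdős and Rényi (1965) use a moment that halves with each new element, and Alon and Roichman (1994) prove expansion of random Cayley graphs. In learning theory, Tahmasebi et al. (2026) show that the average of $\rho$ over $T$ random elements is within $\mathcal{O}(\sqrt{\log(r/\delta)/T})$ of the full average in operator norm. An error below $1$ forces $V_S=V_G$, so the order $\log(r/\delta)$ can also be deduced from their result. That route needs a decomposition into irreducible representations, a large-deviation bound, and a union bound. The proof below needs none of these and gives the sharp constant.

For finite $G$ and $U=V_G^\perp$, inequality (2) below is a known bound on the average dimension of a fixed space. Guralnick and Maróti (2011) give its history and prove a version over arbitrary fields. Bounding a fixed space by a character value is likewise a standard device. What we use is that this estimate holds on subspaces that are *not* preserved by $G$, so that it can be iterated.

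## Appendix B. Proofs

**Setting and notation.** The volume of $\mathcal{M}$ is normalized to one. We use two textbook facts from geometry. First, the Laplace–Beltrami operator has finite-dimensional eigenspaces of smooth functions, with eigenvalues tending to infinity, and their orthogonal sum is $L^2(\mathcal{M})$. Second, isometries preserve the volume and each of these eigenspaces. As in Soleymani et al. (2025a), the Sobolev norm is
$$\|f\|_{H^s}^2=\sum_{\lambda}\sum_{\ell=1}^{m_\lambda}D_\lambda^\alpha\,\langle f,\phi_{\lambda,\ell}\rangle_{L^2}^2 .$$

By the second fact, $\phi(gx)=\rho(g)\phi(x)$ for a unique block-diagonal matrix $\rho(g)$. Uniqueness gives $\rho(hg)=\rho(h)\rho(g)$. Preservation of volume gives $\rho(g)\rho(g)^\top=\mathbb{E}_x[\phi(gx)\phi(gx)^\top]=I_r$.

### B.1. Proof of Proposition 1

**Proof**

**Step 1. One draw halves the expected dimension.** Fix a subspace $U\perp V_G$ of dimension $k$, with orthogonal projector $P$. Given $g\in G$, let $j=\dim(U\cap V_g)$, and choose an orthonormal basis $u_1,\dots,u_k$ of $U$ whose first $j$ vectors lie in $V_g$. Then
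$$\operatorname{tr}\big(P\rho(g)\big)=\sum_{i=1}^k\langle u_i,\rho(g)u_i\rangle\ \ge\ j-(k-j)=2\dim(U\cap V_g)-\dim U,\tag{1}$$
because the first $j$ terms equal $1$ and the others are at least $-1$.

Now let $g$ be uniform. For every $h\in G$ we have $\rho(h)\,\mathbb{E}\rho(g)=\mathbb{E}\rho(hg)=\mathbb{E}\rho(g)$. The columns of $\mathbb{E}\rho(g)$ therefore lie in $V_G$, and so $P\,\mathbb{E}\rho(g)=0$. Taking expectations in (1) gives
$$\mathbb{E}\dim(U\cap V_g)\le\tfrac12\dim U.\tag{2}$$

**Step 2. Iteration.** The update rule maintains $\operatorname{span}(\mathcal{B}_S)=V_S$. Round $t$ almost surely replaces $V_S$ by $V_S\cap V_{g_t}$: either these two spaces are already equal, or the second is a proper subspace of the first, which the Gaussian vector $z$ avoids with probability one.

Let $U_t$ be the orthogonal complement of $V_G$ in $V_S$ after $t$ rounds. Then $U_t=U_{t-1}\cap V_{g_t}$ almost surely, and $g_t$ is independent of $U_{t-1}$. Applying (2) conditionally in each round yields
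$$\mathbb{P}(V_S\ne V_G)=\mathbb{P}(\dim U_T\ge1)\le\mathbb{E}\dim U_T\le r\,2^{-T}.\qquad\blacksquare$$

### B.2. Proof of Theorem 2

**Proof** Both the squared distance and the constraints in line 3 of Algorithm 2 split over the blocks. Hence $\widehat\theta$ is the orthogonal projection of $\widetilde\theta$ onto $V_S$:
$$\widehat\theta=\sum_{v\in\mathcal{B}_S}\langle\widetilde\theta,v\rangle\,v.\tag{3}$$

**Step 1. Exact invariance.** By Proposition 1, $V_S=V_G$ with probability at least $1-\delta$. On this event, for all $g\in G$ and $x\in\mathcal{M}$,
$$\widehat f(gx)=\langle\widehat\theta,\rho(g)\phi(x)\rangle=\langle\rho(g^{-1})\widehat\theta,\phi(x)\rangle=\widehat f(x).$$

**Step 2. Risk.** Condition on the run of Algorithm 1, which is independent of the data. Let $\theta:=\mathbb{E}_x[f^\star(x)\phi(x)]=\mathbb{E}\widetilde\theta$ be the vector of retained coefficients of $f^\star$. Since $f^\star$ and the volume are invariant,
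$$\rho(g)\theta=\mathbb{E}_x[f^\star(gx)\phi(gx)]=\theta\qquad\text{for all }g\in G.$$
Thus $\theta\in V_S$, and (3) together with Parseval's identity gives
$$\mathcal{R}(\widehat f)=\sum_{v\in\mathcal{B}_S}\operatorname{Var}\langle\widetilde\theta,v\rangle+\sum_{\lambda:\,D_\lambda>D}\ \sum_{\ell=1}^{m_\lambda}\langle f^\star,\phi_{\lambda,\ell}\rangle_{L^2}^2 .$$
Each $\langle\widetilde\theta,v\rangle$ is the average of the $n$ independent variables $y_i\langle v,\phi(x_i)\rangle$. These have second moment at most $\sigma^2+\|f^\star\|_{L^\infty}^2$, because $\mathbb{E}_x\langle v,\phi(x)\rangle^2=1$. In the second sum, every term has $1\le D^{-\alpha}D_\lambda^\alpha$. Therefore
$$\mathcal{R}(\widehat f)\le\big(\sigma^2+\|f^\star\|_{L^\infty}^2\big)\frac{\dim V_S}{n}+D^{-\alpha}\|f^\star\|_{H^s}^2.\tag{4}$$
The stated bound follows from $\dim V_S\le D$ and $D/n=D^{-\alpha}=n^{-s/(s+d/2)}$.

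**Step 3. Running time.** Forming $\widetilde\theta$ takes $\mathcal{O}(nr)$ operations. Each round of Algorithm 1 takes $\mathcal{O}(r^3)$, using Gaussian elimination and Gram–Schmidt, and evaluating (3) takes $\mathcal{O}(r^2)$. Since $r\le\sqrt n$, the total is $\mathcal{O}(nr+Tr^3)=\mathcal{O}(n^{3/2}T)$. $\blacksquare$

The next two remarks are not needed for Theorem 2.

**Remark 3 (Proposition 1 is sharp).** Let $G=\{\pm1\}^r$ act on $\mathbb{R}^r$ by coordinate sign changes. Algorithm 1 succeeds, up to a null event, exactly when every coordinate is flipped by some draw. This has probability $(1-2^{-T})^r\le\exp(-r2^{-T})$. For $\delta\le1/2$, success with probability $1-\delta$ therefore requires $r2^{-T}\le-\ln(1-\delta)\le2\delta$, and hence $T\ge\log_2(r/\delta)-1$.

**Remark 4 (Finite-dimensional feature spaces).** Suppose that $\phi$ is instead an orthonormal basis of a finite-dimensional space $\mathcal{H}$ of continuous functions that is closed under $G$ and contains $f^\star$, and treat $\mathcal{H}$ as a single block. The same proof gives (4) without its last term. On the event $V_S=V_G$, the risk is then $\mathcal{O}(\dim(\mathcal{H}^G)/n)$, where $\mathcal{H}^G$ is the subspace of invariant functions. This recovers the finite-dimensional rate of Soleymani et al. (2026).
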